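\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Eval}{\operatorname{Eval}}
\newcommand{\Cut}{\operatorname{Cut}}
\renewcommand{\epsilon}{\varepsilon}
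\setlist{nosep}

\title{Planning with Features that are Good for Greedy Policies:\\ the Squared Horizon is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of approximate policy iteration by \citet{LSW20} gives a loss of $O(\epsilon\sqrt d H^2)$, where $H=1/(1-\gamma)$ and $\epsilon$ is the error with which $d$ linear features approximate action-value functions. That analysis needs the features to be accurate only for policies that are greedy for a linear function. We show that under this assumption the smallest loss attainable with polynomially many calls to a generative model is $\tilde\Theta(\min\{H,\ \epsilon H^2+\epsilon H\sqrt d\})$. Every planner suffers the term $\epsilon H^2$, already for $d=3$. When the number of calls is subexponential in $d$, the term persists even if an optimal policy is itself greedy. Thus the squared horizon, which later algorithms avoid by relying on the features for other policies, is an information-theoretic barrier in the setting of the original proof. The product of $H^2$ and $\sqrt d$ is avoidable: we attain the sum by testing each policy update and correcting rejected ones with a perceptron step. For policies that cycle through $\ell$ greedy policies, we prove upper and lower bounds with $H^2/\ell$ in place of $H^2$.
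\end{abstract}

\section{Introduction}
\citet{LSW20} study planning with $d$ linear features that approximate the action-value function of every policy to within $\epsilon$. They prove that approximate policy iteration loses at most $O(\epsilon\sqrt dH^2)$, show that the factor $\sqrt d$ is needed, and conjecture the same for $H^2$. Taken literally, the conjecture is false, since \citet{Yin22} and \citet{WGKS22} obtain $\tilde O(\epsilon\sqrt dH)$. These algorithms ask more of the features, however. Approximate policy iteration only evaluates policies that are greedy for a linear function, a family with $d$ parameters, and its analysis uses the features for no other policy. The later algorithms evaluate softmax policies, or policies patched together from many parameter vectors. Could a better algorithm have saved the factor of $H$ without asking for more? We show that none can, and we determine how much can be saved.

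After describing the planning problem (Section~\ref{sec:setup}), we prove that features which are good for all greedy policies can force a loss of $\Omega(\epsilon H^2)$ on any efficient planner (Section~\ref{sec:neg}). A small example shows this in dimension three. A second construction shows it even when one of the greedy policies is optimal, so that the features also approximate $Q^*$. We then give an algorithm with loss $O(\epsilon H^2+\epsilon H\sqrt d)$ (Section~\ref{sec:pos}). This improves the bound of \citeauthor{LSW20} by a factor of $\min\{\sqrt d,H\}$ and matches the lower bounds up to logarithmic factors. Lastly we consider periodic policies, for which the optimal dependence on the horizon moves gradually from $H^2$ to $H$ (Section~\ref{sec:per}).

\paragraph{Related work}
The factor $H^2$ is known to be tight for approximate policy iteration itself. \citet{BT96} show this with adversarial evaluation errors and \citet{Russo20} with state aggregation. In their examples, as in ours, a small error that is repeated for $H$ steps masks a much larger gain. Those results concern one algorithm, and other algorithms avoid the loss, for example through conservative updates \citep{KL02} or non-stationary policies \citep{SL12}. The recent lower bound of \citet{XX26} for the last iterate of fitted Q-iteration is of the same kind, while their algorithm-independent bound concerns offline sample complexity. The strongest lower bound on the loss that we know of for all planners in our setting is $\tilde\Omega(\epsilon\sqrt dH)$ \citep{WGKS22}, which builds on \citet{Du20} and \citet{LSW20}.

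Measuring the approximation error over greedy policies goes back at least to the analysis of least-squares policy iteration by \citet{LGM12}. \citet{KT25} prove computational hardness under exact realisability for a greedy class, using separate features for policies and values. When only $Q^*$ is linear, planning needs exponentially many samples \citep{WAS21}. That result cannot be applied directly here, because our problem is tractable for $\epsilon=0$, but our second construction borrows a device from it and from \citet{WWK21}. Work on periodic policies is discussed in Section~\ref{sec:per}.

\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$, $e_i$ for a standard basis vector and $\norm{\cdot}$ for the Euclidean norm. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors that are polylogarithmic in $d$, $H$, $1/\epsilon$ and the inverse failure probability. They never hide a dependence on the number of states or actions.

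\section{Problem setup}\label{sec:setup}
Consider an MDP with finitely many states, a finite ordered list of actions at each state, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The lists can be given a common length by repeating actions, which affects none of our arguments. The value and action-value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$, and the optimal ones are $V^*$ and $Q^*$. A feature matrix $\Phi$ has a row $\Phi(s,a)\in\R^d$ for each state-action pair, and rows may coincide. Let
\[
\cH^\epsilon_\Phi=\{Q:\norm{Q-\Phi w}_\infty\le\epsilon\text{ for some }w\in\R^d\}\,.
\]

\begin{definition}
For $\theta\in\R^d$, let $\pi_\theta(s)$ be the first action that maximises $\ip{\Phi(s,a),\theta}$. The members of $\Pi_\Phi=\{\pi_\theta:\theta\in\R^d\}$ are called greedy policies. Let $\cM^\epsilon_\Phi$ be the set of MDPs in which $Q^\pi\in\cH^\epsilon_\Phi$ for all $\pi\in\Pi_\Phi$. Let $\cM^{\epsilon,*}_\Phi$ be the subset in which, additionally, some greedy policy is optimal at all states.
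\end{definition}

A rule for ties is needed, or else every policy would be greedy for $\theta=0$. Ours is the one used by \citet{WGKS22} and \citet{KT25}. Breaking ties lexicographically in the features amounts to perturbing $\theta$ and yields a subset of $\Pi_\Phi$, so our lower bounds also hold for that rule. The proof of Theorem~6.1 of \citet{LSW20} applies without change to $\cM^\epsilon_\Phi$, provided that the initial policy is greedy.

A query to the generative model at $(s,a)$ returns $r(s,a)$ and a fresh sample from $P(\cdot\,|\,s,a)$. A \emph{planner with budget $N\ge1$} knows $\Phi$, $\gamma$ and $\epsilon$, and controls the MDP from an initial state $s_0$. It may make $N$ queries before \emph{each} action, may randomise, and remembers everything it has seen. This includes every algorithm that makes $N$ queries once and then outputs a policy, whether stationary or not. The \emph{loss} of a planner is $V^*(s_0)$ minus its expected discounted return. For a set $\cM$ of MDPs, the minimax loss is
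\[
\cL_N(\cM)=\max_{s_0}\ \inf_{\text{planners with budget }N}\ \sup_{M\in\cM}\ \text{loss}\,.
\]
All our lower bounds use the following version of the standard needle-in-a-haystack argument, which is proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
Let $k\ge16H(N+1)$ and let $M_0,\dots,M_k$ be MDPs with common states and actions, whose rewards are real numbers no larger than $R$. Suppose that
\begin{enumerate}[(a)]
\item at each state-action pair, at most two of $M_1,\dots,M_k$ differ from $M_0$ in reward or transition law;
\item in $M_0$, every state-action pair reachable from $s_0$ has reward zero.
\end{enumerate}
Then every planner with budget $N$ has expected return at most $HR/8$ in $M_j$ for some $j\in[k]$.
\end{lemma}

From now on $k=\lceil16H(N+1)\rceil$. Most of our examples have rewards in $[-1/2,1/2]$, and all have a constant feature. Adding $1/2$ to every reward shifts all values by $H/2$, which changes neither the loss nor the approximation error.

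\section{Negative result}\label{sec:neg}
The idea is to hide a state that pays a reward of order $\epsilon H$ in every step. A greedy policy that finds this state collects the reward once, leaves, and then pays it back in instalments of order $\epsilon$. The hidden state is therefore worth exactly zero to every greedy policy, and the features need not indicate how to reach it.

\begin{proposition}\label{prop:small}
Let $H\ge8$ and $0<\epsilon\le1/H$. For every $N$ there is a feature matrix with $d=3$ such that $\cL_N(\cM^\epsilon_\Phi)\ge\epsilon H^2/4$.
\end{proposition}

\begin{proof}
Let $\eta=\epsilon/2$ and $g=\gamma H\eta$, so that $\eta\le g\le1/2$. The states are $s_0,x,y_1,y_{-1}$. For $0\le j\le k$, the deterministic MDP $M_j$ is as follows, with the actions ordered as listed.
\begin{itemize}
\item At $s_0$ the actions are $1,\dots,k$ and the reward is zero. Action $j$ leads to $x$ and the others stay at $s_0$. In $M_0$ they all stay.
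\item At $x$ the actions are $\sigma=1,-1,0$ and the reward is $g$. Action $0$ stays at $x$, and $\sigma=\pm1$ leads to $y_\sigma$.
\item The state $y_\tau$ is absorbing. Its actions are $\sigma=1,-1$, with reward $-\eta\tau\sigma$.
\end{itemize}
The features are
\[
\Phi(s_0,i)=(1,0,0)\,,\qquad\Phi(x,\sigma)=(1,1,\sigma)\,,\qquad\Phi(y_\tau,\sigma)=(1,0,\tau+\sigma/H)\,.
\]
Let $\pi=\pi_\theta$, and let $b=1$ if $\theta_3\ge0$ and $b=-1$ otherwise. Then $\pi$ plays $b$ at each of $x$, $y_1$ and $y_{-1}$. Hence $V^\pi(y_\tau)=-H\eta\tau b$ and $V^\pi(x)=g-\gamma H\eta=0$, and so $V^\pi(s_0)=0$. It follows that
\[
Q^\pi(s_0,i)=0\,,\qquad Q^\pi(x,\sigma)=g-gb\sigma\,,\qquad Q^\pi(y_\tau,\sigma)=-\eta\tau\sigma-gb\tau\,.
\]
The parameter $(0,g,-gb)$ fits this function exactly at $s_0$ and $x$, and with error at most $\eta+g/H\le\epsilon$ at $y_\tau$. Thus $M_j\in\cM^\epsilon_\Phi$. For $j\ge1$, moving to $x$ and staying there earns $\gamma Hg$. By Lemma~\ref{lem:hide} with $R=g$, the loss in some $M_j$ is at least $(\gamma-1/8)Hg\ge\frac34\cdot\frac78\cdot\frac12\,\epsilon H^2\ge\epsilon H^2/4$.
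\end{proof}

In this example no greedy policy performs well and $Q^*$ is far from linear, so one might hope that the lower bound disappears once the features can express the solution. Our main negative result shows that it does not.

\begin{theorem}\label{thm:main}
Let $H\ge8$ and $0<\epsilon\le1/H$. For every $N$ there is a feature matrix with $d=O(\log(HN))$ such that
\[
\cL_N(\cM^{\epsilon,*}_\Phi)\ge\epsilon H^2/110\,.
\]
\end{theorem}

There are two difficulties. First, wrong guesses of the hidden index $j$ must reveal nothing about $j$, while their optimal values depend linearly on a vector that encodes it. We achieve this with states whose transition probabilities are inner products, in the manner of \citet{WAS21} and \citet{WWK21}. Second, the additional features create many new greedy policies, some of them partly correct, and all of their values must be approximated too. We arrange that a greedy policy either makes every decision that matters correctly, or gains nothing from the ones it gets right. The vectors come from a standard lemma.

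\begin{lemma}\label{lem:jl}
For every $q\ge1$ there are unit vectors $v_1,\dots,v_k\in\R^q$ with $|\ip{v_i,v_l}|\le2\sqrt{\log(k)/q}$ for all $i\ne l$.
\end{lemma}

\begin{proof}
Draw them independently and uniformly from $\{\pm1/\sqrt q\}^q$. By Hoeffding's inequality, each of the fewer than $k^2/2$ pairs violates the bound with probability at most $2/k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:jl} with $q=\lceil4096\log k\rceil$ and let $u_i=(\sqrt{3/32},\sqrt{29/32}\,v_i)$. These are unit vectors with $\ip{u_i,u_l}\in[1/16,1/8]$ for $i\ne l$. Put $c_{il}=\min\{\ip{u_i,u_l},1/8\}$, which lies in $[1/16,1/8]$ for all $i$ and $l$. For $\alpha\in[0,1]^k$ put $z(\alpha)=\sum_l\alpha_lu_l$. Finally, let
\[
\eta=\epsilon/2\,,\qquad g=\gamma H\eta/6\,,\qquad\cB=\{0\}\cup\{\tfrac23(e_i+e_l):1\le i<l\le k\}\,.
\]
Since $\gamma H=H-1\ge7$, we have $7\eta/6\le g\le1/2$.

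\paragraph{States and actions}
The states are $p_1,\dots,p_k$, $x_1,\dots,x_k$ and $y_{-1},y_0,y_1$, with $s_0=p_1$. Each action is a pair $(\alpha,\sigma)$ consisting of a vector $\alpha\in[0,1]^k$ and an integer $\sigma$.
\begin{itemize}
\item At $p_i$ the actions are $((4c_{il}/\gamma)e_l,0)$ for $l\in[k]$. We call this action \emph{guessing $l$}. Note that $4c_{il}/\gamma\le1$.
\item At $x_i$ the actions are the \emph{exits} $(\alpha,\pm1)$ for $\alpha\in\cB$, and the single \emph{key} $(e_i,0)$.
\item At $y_\tau$ the actions are the \emph{exits} $(\alpha,\pm2)$ for $\alpha\in\cB$, and the \emph{keys} $(e_l,\pm1)$ for $l\in[k]$.
\end{itemize}
Exits precede keys, and within each group positive $\sigma$ precedes negative $\sigma$.

\paragraph{Transitions and rewards}
Fix $j\in[k]$. In $M_j$, playing $(\alpha,\sigma)$ at $p_i$ or $x_i$ leads to
\[
\begin{cases}
x_j&\text{with probability }\alpha_j\,,\\
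p_l&\text{with probability }\alpha_l/4\,,\text{ for each }l\ne j\,,\\
y_\sigma&\text{with probability }1/6\,,\text{ if }\sigma\ne0\,,\\
y_0&\text{with the remaining probability.}
\end{cases}
\]
For an exit, the first three lines sum to at most $2/3+1/6+1/6=1$. For the other actions they contain just one non-zero probability. The reward is $0$ at $p_i$ and $g$ at $x_i$. The states $y_\tau$ are absorbing, and there $(\alpha,\sigma)$ has reward $\eta$ if $\alpha=e_j$ and $-\eta\tau\operatorname{sign}(\sigma)$ otherwise.

The MDP $M_0$ is defined in the same way with no distinguished index: the first line is dropped, the second applies to all $l$, and the reward at $y_\tau$ is always $-\eta\tau\operatorname{sign}(\sigma)$. Then $M_j$ differs from $M_0$ only at actions with $\alpha_j>0$. In $M_0$, only $y_0$ and the states $p_l$ are reachable from $p_1$, and their rewards are zero. So Lemma~\ref{lem:hide} applies with $R=g$.

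\paragraph{Features and greedy policies}
The features have dimension $q+4$ and are given by
\begin{align*}
\Phi(p_i,(\alpha,\sigma))&=(1,\ 0,\ 0,\ z(\alpha))\,,\\
\Phi(x_i,(\alpha,\sigma))&=(1,\ 1,\ \sigma,\ z(\alpha))\,,\\
\Phi(y_\tau,(\alpha,\sigma))&=(1,\ 0,\ 6\tau+\sigma/H^2,\ z(\alpha)/H^2)\,.
\end{align*}
Write $\theta=(\theta_1,\theta_2,\beta,\nu)$ and $t_l=\ip{u_l,\nu}$. Let $b=1$ if $\beta\ge0$ and $b=-1$ otherwise. Say that $\theta$ \emph{opens} $i$ if
\begin{equation}\label{eq:open}
t_i>|\beta|+\max_{\alpha\in\cB}\ip{z(\alpha),\nu}\,.
\end{equation}
Taking $\alpha=0$ and $\alpha=\frac23(e_i+e_l)$ shows that in this case
\begin{equation}\label{eq:margin}
t_i>0\qquad\text{and}\qquad t_l<t_i/2\quad\text{for all }l\ne i\,.
\end{equation}
The policy $\pi=\pi_\theta$ has three properties.
\begin{enumerate}[(i)]
\item \emph{At $x_i$ it plays the key if $\theta$ opens $i$, and otherwise an exit with $\sigma=b$.} Up to a common constant, the two sides of \eqref{eq:open} are the scores of the key and of the best exit. Exits win ties and are available with both signs.
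\item \emph{At $y_\tau$ it plays an action with $\operatorname{sign}(\sigma)=b$, and this action has $\alpha=e_i$ if and only if $\theta$ opens $i$.} Every action is available with both signs. Up to a common constant and the factor $1/H^2$, the best exit scores $2|\beta|+\max_{\alpha\in\cB}\ip{z(\alpha),\nu}$, and the better key with $\alpha=e_i$ scores $|\beta|+t_i$. This key beats all exits exactly when \eqref{eq:open} holds, and then by \eqref{eq:margin} it also beats the keys with other indices.
\item \emph{If $\theta$ opens $j$, then it guesses $j$ at every $p_i$.} By \eqref{eq:margin}, for $l\ne j$ we have $c_{ij}t_j\ge t_j/16>\max\{t_l,0\}/8\ge c_{il}t_l$.
\end{enumerate}
We now compute $Q^\pi$ in $M_j$. No transition enters $x_i$ for $i\ne j$, so the values of those states are not needed.

\paragraph{Case 1: $\theta$ does not open $j$}
By (ii), $V^\pi(y_\tau)=-H\eta\tau b$. We claim that $V^\pi$ vanishes at $x_j$ and at every $p_i$. It suffices to check the Bellman equations at these states, which have a unique solution. At $p_i$ the reward is zero and every possible successor has value zero, whatever is guessed. At $x_j$ the policy plays an exit with $\sigma=b$ by (i), and $g+\gamma V^\pi(y_b)/6=0$. This proves the claim. Therefore
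\begin{align*}
Q^\pi(p_i,(\alpha,\sigma))&=0\,,\\
Q^\pi(x_i,(\alpha,\sigma))&=g-gb\sigma\,,\\
Q^\pi(y_\tau,(\alpha,\sigma))&=r(y_\tau,(\alpha,\sigma))-6gb\tau\,.
\end{align*}
The parameter $(0,g,-gb,0)$ fits this function exactly at $p_i$ and $x_i$, and with error at most $\eta+2g/H^2\le\epsilon$ at $y_\tau$.

\paragraph{Case 2: $\theta$ opens $j$}
Let $Y=H\eta$ and $\Lambda=H(g-\eta)$, so that $\eta\le\Lambda\le\eta H^2/6$. By (ii), (i) and (iii) respectively,
\[
V^\pi(y_\tau)=Y\,,\qquad V^\pi(x_j)=Hg=Y+\Lambda\,,\qquad V^\pi(p_i)=\gamma Y+4c_{ij}\Lambda=Y-\eta+4c_{ij}\Lambda\,.
\]
Let $a=(\alpha,\sigma)$ be an action at $s=p_i$ or $s=x_i$. Using $c_{lj}=\ip{u_l,u_j}$ for $l\ne j$,
\begin{align}
Q^\pi(s,a)&=r(s,a)+\gamma Y+\gamma\alpha_j\Lambda+\gamma\sum_{l\ne j}\frac{\alpha_l}4(4c_{lj}\Lambda-\eta)\nonumber\\
&=r(s,a)+\gamma Y+\gamma\Lambda\ip{z(\alpha),u_j}-\frac{\gamma\eta}4\sum_{l\ne j}\alpha_l\,.\label{eq:good}
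\end{align}
Moreover, $Q^\pi(y_\tau,a)=r(y_\tau,a)+\gamma Y$. Every action satisfies $\sum_l\alpha_l\le4/3$ and $\ip{z(\alpha),u_j}\in[0,1]$. Hence the parameter $(\gamma Y,g,0,\gamma\Lambda u_j)$ has error at most $\eta/3$ at $p_i$ and $x_i$, and at most $\eta+\Lambda/H^2\le\epsilon$ at $y_\tau$. The two cases together show that $M_j\in\cM^\epsilon_\Phi$.

\paragraph{An optimal policy is greedy}
Let $\theta=(0,0,0,u_j)$ and $\pi=\pi_\theta$. This parameter opens $j$, because $t_j=1$ and $\ip{z(\alpha),u_j}\le\frac23\cdot\frac98<1$ on $\cB$. We check that $\pi(s)$ maximises $Q^\pi(s,\cdot)$ at every state, which implies that $\pi$ is optimal.

At $y_\tau$ it collects the largest reward. At $p_i$ and $x_j$ its action maximises $\ip{z(\alpha),u_j}$ and makes the last term of \eqref{eq:good} vanish. At $x_i$ with $i\ne j$, the exits with $\alpha_j>0$ have $\ip{z(\alpha),u_j}\ge2/3$, whereas this inner product is at most $1/6$ for all other actions. So $\pi$ plays one of these exits. They share the last term $-\gamma\eta/6$ in \eqref{eq:good}, so $\pi$ plays the best of them. They are also at least as good as the other actions, since $\Lambda/2\ge\eta/6$. Thus $M_j\in\cM^{\epsilon,*}_\Phi$.

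Finally, $V^*(p_1)=\gamma Y+4c_{1j}\Lambda\ge(Y+\Lambda)/4=Hg/4$. By Lemma~\ref{lem:hide}, the loss in some $M_j$ is at least $Hg/8=\gamma\epsilon H^2/96\ge\epsilon H^2/110$.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:main} the dimension has to grow with $N$. If $Q^*\in\cH^\epsilon_\Phi$, then a net of $(H/\epsilon)^{O(d)}$ linear functions contains one within $2\epsilon$ of $Q^*$. Its greedy policy is $4\epsilon H$-optimal \citep{SY94}, and roll-outs of all the candidates from $s_0$ identify one with loss $O(\epsilon H)$.
\end{remark}

Combining these results with the known single-state example \citep{LSW20,WGKS22} brings in the dimension. The details are in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:lower}
There are universal constants $c,C>0$ such that for all $H\ge8$, $\epsilon>0$, $N\ge1$ and $d\ge3$, some feature matrix of dimension $d$ satisfies
\[
\cL_N(\cM^\epsilon_\Phi)\ge c\min\left\{H,\ \epsilon H^2+\epsilon H\sqrt{\frac d{\log(HN)}}\right\}.
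\]
If $d\ge C\log(HN)$, then the same holds for $\cM^{\epsilon,*}_\Phi$.
\end{corollary}

\section{Positive result}\label{sec:pos}
Corollary~\ref{cor:lower} adds two terms where the bound for approximate policy iteration has the product $\epsilon\sqrt dH^2$. The sum turns out to be correct.

\begin{theorem}\label{thm:upper}
Let $\epsilon,\xi\in(0,1)$. For every $\Phi$ and every MDP in $\cM^\epsilon_\Phi$, Algorithm~\ref{alg:main} makes $\tilde O(d^2H^4/\epsilon^2)$ queries and returns a greedy policy $\pi$ such that, with probability at least $1-\xi$,
\[
\norm{V^*-V^\pi}_\infty\le4\epsilon H^2+16\epsilon H\sqrt d\,.
\]
\end{theorem}

For each greedy policy $\pi$, fix $w_\pi$ with $\norm{Q^\pi-\Phi w_\pi}_\infty\le\epsilon$. Acting greedily for $w_\pi$ would decrease values by at most $2\epsilon H$, but for a least-squares estimate of $w_\pi$ the usual bound on the decrease is $\sqrt d$ times larger. Our algorithm therefore evaluates each proposed policy before accepting it. If the value has dropped too far at some pair, then roll-outs from that pair produce a hyperplane that separates the proposed parameter from $w_\pi$.

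As in \citet{LSW20}, policies are evaluated on a near-optimal design. The following is their Theorem~4.4, which rests on \citet{KW60} and \citet{Todd16}.

\begin{theorem}\label{thm:design}
If the rows of $\Phi$ span $\R^d$, then there is a distribution $\rho$ on a set $\cC$ of $O(d\log\log(d+2))$ state-action pairs such that $G=\sum_{(s,a)\in\cC}\rho(s,a)\Phi(s,a)\Phi(s,a)^\top$ is invertible and $\Phi(s,a)^\top G^{-1}\Phi(s,a)\le2d$ for all $(s,a)$.
\end{theorem}

Both $\Pi_\Phi$ and $\cH^\epsilon_\Phi$ depend only on the range of $\Phi$. After removing redundant columns and changing basis, we may therefore assume that $G=I$ and $\norm{\Phi(s,a)}\le\sqrt{2d}$. Consequently, for every greedy $\pi$,
\begin{equation}\label{eq:delta}
\norm{\theta-w_\pi}\le2\epsilon\quad\Longrightarrow\quad\norm{\Phi\theta-Q^\pi}_\infty\le\delta:=\epsilon(1+2\sqrt{2d})\,.
\end{equation}
Set
\[
n=\lceil H\log(2H/\epsilon)\rceil\,,\qquad B=n(32d+2)(|\cC|+1)\,,\qquad m=\lceil8H^2\epsilon^{-2}\log(2B/\xi)\rceil\,,
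\]
so that $\gamma^nH\le\epsilon/2$. A roll-out of $\pi$ from $(s,a)$ plays $a$ at $s$ and then follows $\pi$. It uses $n$ queries and produces rewards $r_0,\dots,r_{n-1}$ and states $s_1,\dots,s_n$. There are two subroutines, each of which uses fresh roll-outs.
\begin{itemize}
\item $\Eval(\pi)$ computes, for each $(s,a)\in\cC$, the average $\hat Q(s,a)$ of $\sum_{t<n}\gamma^tr_t$ over $m$ roll-outs of $\pi$ from $(s,a)$. It returns $\sum_{(s,a)\in\cC}\rho(s,a)\hat Q(s,a)\Phi(s,a)$.
\item $\Cut(\pi,\theta,s,a)$ returns the average, over $m$ roll-outs of $\pi_\theta$ from $(s,a)$, of
\begin{equation}\label{eq:cut}
\frac1H\sum_{t=1}^n\gamma^t\bigl[\Phi(s_t,\pi_\theta(s_t))-\Phi(s_t,\pi(s_t))\bigr]\,.
\end{equation}
\end{itemize}

\begin{algorithm}[h]
\textsc{input} $\Phi$, $\gamma$, $\epsilon$ and $\xi$.

Start with any $\pi\in\Pi_\Phi$, run $n$ iterations of the following steps, and return $\pi$.
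\begin{enumerate}[(1)]
\item Set $\theta\leftarrow\Eval(\pi)$.
\item Set $\theta'\leftarrow\Eval(\pi_\theta)$ and find a pair $(s,a)$ that maximises $\ip{\Phi(s,a),\theta-\theta'}$.
\item If the maximum is at most $4\epsilon H+2\delta$, \emph{accept}: set $\pi\leftarrow\pi_\theta$ and end the iteration.
\item Otherwise \emph{reject}: set $\theta\leftarrow\theta-\frac\epsilon{8d}\Cut(\pi,\theta,s,a)$.
\item If this iteration has had more than $32d$ rejections, stop and return $\pi$. Otherwise go to (2).
\end{enumerate}
\caption{\textsc{policy iteration with tested updates}}\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:sub}
With probability at least $1-\xi$, every call to $\Eval$ satisfies $\norm{\Eval(\pi)-w_\pi}\le2\epsilon$, and every call $\psi=\Cut(\pi,\theta,s,a)$ satisfies
\[
\norm\psi^2\le8d\,,\qquad\ip{\psi,\theta}\ge0\,,\qquad\ip{\psi,w_\pi}\le\frac{Q^{\pi_\theta}(s,a)-Q^\pi(s,a)}H+3\epsilon\,.
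\]
\end{lemma}

\begin{proof}
For a call to $\Cut$, let $A(s')=Q^\pi(s',\pi_\theta(s'))-Q^\pi(s',\pi(s'))$ and let $Z$ be the average of $\frac1H\sum_{t=1}^n\gamma^tA(s_t)$ over its roll-outs. Given the past, each $Z$ and each $\hat Q(s,a)$ is an average of $m$ independent variables in $[-H,H]$. There are at most $B$ such averages. By Hoeffding's inequality and a union bound, with probability at least $1-\xi$ they are all within $\epsilon/2$ of their conditional means. Suppose that this happens.

In $\Eval$ the truncation error is at most $\gamma^nH\le\epsilon/2$, so $|\hat Q-\Phi w_\pi|\le2\epsilon$ on $\cC$. Because $G=I$, every unit vector $v$ satisfies
\begin{align*}
\ip{v,\Eval(\pi)-w_\pi}&=\sum_{(s,a)\in\cC}\rho(s,a)\ip{v,\Phi(s,a)}\,(\hat Q-\Phi w_\pi)(s,a)\\
&\le2\epsilon\Bigl(\sum_{(s,a)\in\cC}\rho(s,a)\ip{v,\Phi(s,a)}^2\Bigr)^{1/2}=2\epsilon\,.
\end{align*}
In \eqref{eq:cut} the weights $\gamma^t/H$ sum to at most one. Each bracket has norm at most $2\sqrt{2d}$, and has a non-negative inner product with $\theta$ because $\pi_\theta$ is greedy for $\theta$. This gives the first two claims about $\psi$. For the third, the Bellman equations give
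\[
(Q^{\pi_\theta}-Q^\pi)(s,a)=\gamma\,\E\bigl[A(s_1)+(Q^{\pi_\theta}-Q^\pi)(s_1,\pi_\theta(s_1))\bigr]\,.
\]
Iterating yields the performance difference identity $(Q^{\pi_\theta}-Q^\pi)(s,a)=\E\sum_{t\ge1}\gamma^tA(s_t)$ \citep{KL02}. So the mean of $Z$ is within $\gamma^nH\le\epsilon/2$ of $(Q^{\pi_\theta}-Q^\pi)(s,a)/H$. The claim follows because $|\ip{\psi,w_\pi}-Z|\le2\epsilon$.
\end{proof}

The number of rejections is bounded by the classical perceptron argument \citep{Nov62}.

\begin{proposition}\label{prop:step}
On the event of Lemma~\ref{lem:sub}, an iteration that starts with $\pi$ makes at most $32d$ rejections and accepts a policy $\pi'$ with
\[
V^{\pi'}(s)\ge\max_aQ^\pi(s,a)-4\epsilon H-4\delta\qquad\text{for all }s\,.
\]
\end{proposition}

\begin{proof}
After step (1) we have $\norm{\theta-w_\pi}\le2\epsilon$. Suppose that this holds when $\theta$ is rejected at $(s,a)$. By \eqref{eq:delta}, applied to $\theta'$ and to $\theta$,
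\[
Q^{\pi_\theta}(s,a)\le\ip{\Phi(s,a),\theta'}+\delta<\ip{\Phi(s,a),\theta}-4\epsilon H-\delta\le Q^\pi(s,a)-4\epsilon H\,.
\]
Lemma~\ref{lem:sub} now gives $\ip{\psi,w_\pi}\le-\epsilon$ and hence $\ip{\psi,\theta-w_\pi}\ge\epsilon$. Therefore
\[
\Bigl\|\theta-\frac\epsilon{8d}\psi-w_\pi\Bigr\|^2\le\norm{\theta-w_\pi}^2-\frac{\epsilon^2}{4d}+\frac{\epsilon^2}{8d}=\norm{\theta-w_\pi}^2-\frac{\epsilon^2}{8d}\,.
\]
By induction, $\norm{\theta-w_\pi}^2\le4\epsilon^2$ throughout the iteration, and there are at most $32d$ rejections. When $\pi'=\pi_\theta$ is accepted, every state $s$ satisfies
\begin{align*}
V^{\pi'}(s)=Q^{\pi'}(s,\pi'(s))&\ge\ip{\Phi(s,\pi'(s)),\theta'}-\delta\\
&\ge\max_a\ip{\Phi(s,a),\theta}-4\epsilon H-3\delta\ \ge\ \max_aQ^\pi(s,a)-4\epsilon H-4\delta\,.
\end{align*}
The first and last inequalities are \eqref{eq:delta}. The middle one uses the test in step (3) and the fact that $\pi'$ is greedy for $\theta$.
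\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm makes at most $Bmn=\tilde O(d^2H^4/\epsilon^2)$ queries. Since $V^*(s)-\max_aQ^\pi(s,a)\le\gamma\norm{V^*-V^\pi}_\infty$, Proposition~\ref{prop:step} gives
\[
\norm{V^*-V^{\pi'}}_\infty\le\gamma\norm{V^*-V^\pi}_\infty+4\epsilon H+4\delta\,.
\]
After $n$ iterations the error is at most $\gamma^nH+4\epsilon H^2+4H\delta\le4\epsilon H^2+16\epsilon H\sqrt d$.
\end{proof}

\paragraph{Discussion}
Taking $\xi=\epsilon/H$ turns Theorem~\ref{thm:upper} into a bound on the expected loss. Let $H\ge8$ and $d\ge3$, and let $N$ be polynomial in $d$, $H$ and $1/\epsilon$ and large enough to run Algorithm~\ref{alg:main}. Together with Corollary~\ref{cor:lower} we obtain
\[
\sup_\Phi\cL_N(\cM^\epsilon_\Phi)=\tilde\Theta\Bigl(\min\bigl\{H,\ \epsilon H^2+\epsilon H\sqrt d\bigr\}\Bigr)\,,
\]
where the supremum is over feature matrices of dimension $d$. When the features are good for all policies, the rate is $\tilde\Theta(\min\{H,\epsilon H\sqrt d\})$ \citep{WGKS22}. The two assumptions thus give the same rate when $d\ge H^2$. Below that threshold, and for $\epsilon\le1/H$, the weaker assumption costs a factor of about $H/\sqrt d$, and reducing the dimension no longer reduces the worst-case loss.

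\section{Periodic policies}\label{sec:per}
We now strengthen the assumption by degrees. For $\bpi=(\pi_1,\dots,\pi_\ell)\in\Pi_\Phi^\ell$, let $V^{\bpi}$ be the value of playing $\pi_1,\dots,\pi_\ell,\pi_1,\dots$ and let $Q^{\bpi}=r+\gamma PV^{\bpi}$. Let $\cM^\epsilon_{\Phi,\ell}$ be the set of MDPs in which $Q^{\bpi}\in\cH^\epsilon_\Phi$ for all $\bpi\in\Pi_\Phi^\ell$. Put $H_\ell=1/(1-\gamma^\ell)$, which lies between $H/\ell$ and $1+H/\ell$.

\paragraph{Related work}
\citet{SL12} introduced a version of policy iteration that cycles through its last $\ell$ greedy policies. It amplifies evaluation errors by $O(HH_\ell)$, which with least squares gives a loss of $O(\epsilon\sqrt dHH_\ell)$. \citet{LS15} show that the factor $HH_\ell$ is tight for a family of such algorithms. The next theorem shows that no planner can improve on this factor, and again separates it from $\sqrt d$. The upper bound uses their cyclic update.

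\begin{theorem}\label{thm:per}
\begin{enumerate}[(a)]
\item Let $H\ge8$, $0<\epsilon\le1/H$ and $\ell\le H/2$. For every $N$ there is a feature matrix with $d=\ell+2$ such that $\cL_N(\cM^\epsilon_{\Phi,\ell})\ge\epsilon HH_\ell/6$.
\item Let $\epsilon,\xi\in(0,1)$. There is an algorithm that, for every $\Phi$ and every MDP in $\cM^\epsilon_{\Phi,\ell}$, makes $\tilde O(d^2H^4/\epsilon^2)$ queries and with probability at least $1-\xi$ returns $\bpi\in\Pi^\ell_\Phi$ with $\norm{V^*-V^{\bpi}}_\infty\le4\epsilon HH_\ell+16\epsilon H\sqrt d$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We modify Proposition~\ref{prop:small} so that an instalment is due every $\ell$ steps. Let $\eta=\epsilon/2$ and $g=\gamma^\ell H_\ell\eta$. Since $\gamma^\ell\ge1-\ell/H\ge1/2$, we have $\eta\le g\le H\eta\le1/2$. Replace $y_\tau$ by a deterministic cycle $y_{\tau,1}\to\dots\to y_{\tau,\ell}\to y_{\tau,1}$, which is entered from $x$ at $y_{\tau,1}$. Each of its states has the actions $\sigma=1,-1$. The reward is $-\eta\tau\sigma$ at $y_{\tau,\ell}$ and zero elsewhere on the cycle. The features, whose last block lies in $\R^\ell$, are
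\[
\Phi(s_0,i)=(1,0,0)\,,\qquad\Phi(x,\sigma)=(1,1,\sigma e_\ell)\,,\qquad\Phi(y_{\tau,i},\sigma)=(1,0,\tau e_i+\sigma e_\ell/H)\,.
\]
Each greedy policy $\pi_i$ plays a single sign $b_i$ at $x$ and on both cycles. The component of $\bpi$ that leaves $x$ is also the one that acts at every later visit to $y_{\tau,\ell}$. Hence $V^{\bpi}(x)=g-\eta\sum_{t\ge1}\gamma^{t\ell}=0$ for every $\bpi\in\Pi_\Phi^\ell$, and so $V^{\bpi}(s_0)=0$ as well. It follows that
\begin{align*}
Q^{\bpi}(s_0,i)&=0\,,&Q^{\bpi}(y_{\tau,\ell},\sigma)&=-\eta\tau\sigma+w_\ell\tau\,,\\
Q^{\bpi}(x,\sigma)&=g+w_\ell\sigma\,,&Q^{\bpi}(y_{\tau,i},\sigma)&=w_i\tau\quad(i<\ell)\,,
\end{align*}
where $w_\ell=-gb_\ell$ and $w_i=-\eta H_\ell\gamma^{\ell-i}b_{\ell-i}$ for $i<\ell$. The parameter $(0,g,w)$ has error at most $\eta+g/H\le\epsilon$. As before, the loss in some $M_j$ is at least $(\gamma-1/8)Hg\ge\frac3{16}\epsilon HH_\ell\ge\epsilon HH_\ell/6$.
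\end{proof}

\begin{proof}[Proof of (b)]
Run Algorithm~\ref{alg:main} on a tuple $\bpi$ in place of $\pi$, with the following changes.
\begin{itemize}
\item The policy rolled out in steps (2) and (4) is $\bpi'=(\pi_1,\dots,\pi_{\ell-1},\pi_\theta)$.
\item The threshold in step (3) is $4\epsilon H_\ell+2\delta$.
\item In \eqref{eq:cut}, the factor $1/H$ becomes $1/H_\ell$, the sum runs over multiples of $\ell$, and $\pi$ becomes $\pi_\ell$.
\item On acceptance, $\bpi$ is replaced by $\bpi''=(\pi_\theta,\pi_1,\dots,\pi_{\ell-1})$.
\end{itemize}
Let $A(s')=Q^{\bpi}(s',\pi_\theta(s'))-Q^{\bpi}(s',\pi_\ell(s'))$. Roll-outs of $\bpi$ and $\bpi'$ have the same law up to the state $s_\ell$, so
\[
(Q^{\bpi'}-Q^{\bpi})(s,a)=\gamma^\ell\,\E\bigl[A(s_\ell)+(Q^{\bpi'}-Q^{\bpi})(s_\ell,\pi_\theta(s_\ell))\bigr]=\E\sum_{t\ge1}\gamma^{t\ell}A(s_{t\ell})\,.
\]
The weights $\gamma^{t\ell}/H_\ell$ sum to at most one, and those with $t\ell>n$ sum to at most $\gamma^n$. The proof of Lemma~\ref{lem:sub} used nothing else about the weights, so the lemma holds with $Q^{\bpi'}$, $Q^{\bpi}$ and $H_\ell$ in place of $Q^{\pi_\theta}$, $Q^\pi$ and $H$. Since $V^{\bpi''}(s)=Q^{\bpi'}(s,\pi_\theta(s))$, the proof of Proposition~\ref{prop:step} gives at most $32d$ rejections and
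\[
V^{\bpi''}(s)\ge\max_aQ^{\bpi}(s,a)-4\epsilon H_\ell-4\delta\,.
\]
Thus $\norm{V^*-V^{\bpi''}}_\infty\le\gamma\norm{V^*-V^{\bpi}}_\infty+4\epsilon H_\ell+4\delta$, and $n$ iterations give the result.
\end{proof}

The single-state example of Appendix~\ref{app:cor} also lies in $\cM^\epsilon_{\Phi,\ell}$. For $H\ge8$, $\epsilon\le1/H$, $\ell\le H/2$ and $d\ge\ell+2$, the minimax loss with a polynomial budget is therefore $\tilde\Theta(\min\{H,\ \epsilon H^2/\ell+\epsilon H\sqrt d\})$.

\section{Conclusions}
Is the squared horizon in approximate policy iteration a defect of the algorithm? It is when the features are good for all policies. When they are good only for greedy policies, which is all that the algorithm needs, every efficient planner pays it, even if a greedy policy is optimal. In this form the conjecture of \citet{LSW20} is true. What can be improved in their bound is the way in which the dimension and the horizon combine.

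Several questions remain. Algorithm~\ref{alg:main} uses about $d$ times as many samples as approximate policy iteration, and we do not know whether this is necessary. Theorem~\ref{thm:main} uses many actions and a $Q^*$ that is only approximately linear, and it would be interesting to remove either restriction. Finally, our examples share one parameter between the actions. The optimal loss may be smaller for features of the common form $\phi(s)\otimes e_a$, whose greedy policies have more freedom.

\appendix

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
Let $\bbP_j$ be the law of the interaction between the planner and $M_j$. Let $E_{j,t}$ be the event that at one of the times $0,\dots,t$ the planner queries or plays a pair at which $M_j$ differs from $M_0$. Up to and including the choice of the first such pair, the interaction has the same law under $\bbP_j$ and $\bbP_0$. Hence $\bbP_j(E_{j,t})=\bbP_0(E_{j,t})$. By (b), outside $E_{j,t}$ the reward at time $t$ is zero $\bbP_j$-almost surely.

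By time $t$ the planner has queried or played at most $(N+1)(t+1)$ pairs, so (a) gives $\sum_{j=1}^k\bbP_0(E_{j,t})\le2(N+1)(t+1)$. The expected return, averaged over $j\in[k]$, is therefore at most
\[
\frac{2R(N+1)}k\sum_{t=0}^\infty\gamma^t(t+1)=\frac{2R(N+1)H^2}k\le\frac{HR}8\,.
\]

\section{Proof of Corollary~\ref{cor:lower}}\label{app:cor}
Apply Proposition~\ref{prop:small} with $\min\{\epsilon,1/H\}$ in place of $\epsilon$, and append zero columns to reach dimension $d$. When $d\ge C\log(HN)$, apply Theorem~\ref{thm:main} instead. Either way the loss is at least $\min\{H,\epsilon H^2\}/110$.

For the other term, take $v_1,\dots,v_k\in\R^{d-1}$ from Lemma~\ref{lem:jl}, and let $\zeta=2\sqrt{\log(k)/(d-1)}$ and $R=\min\{1,\epsilon/\zeta\}$. Consider a single state with $k$ actions, where action $i$ has features $(1,v_i)$. In $M_j$ action $j$ has reward $R$ and the others have reward zero. In $M_0$ all rewards are zero. Every action-value function of $M_j$, including those of periodic policies, is $Re_j$ plus a constant. It is thus within $R\zeta\le\epsilon$ of a linear function. If $C$ is large enough, then $d\ge C\log(HN)$ implies $\zeta<1$, and the optimal policy is greedy for $(0,v_j)$. Since $V^*=HR$, Lemma~\ref{lem:hide} gives a loss of at least $\frac78\min\{H,\epsilon H/\zeta\}$.

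The corollary follows by choosing the example with the larger loss and noting that $\log k=O(\log(HN))$.

\end{document}
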